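# A Bernstein–von Mises Theorem at Zero Information for the Cox Model with Unknown Bounded Frailty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Cox model for right censored data when the hazard is multiplied by an unobserved frailty and both the frailty distribution and the baseline hazard are unknown. The efficient information for the length of the regression vector $\beta$ is zero in this model. We show that the posterior distribution of $\beta$ is nevertheless asymptotically normal and gives credible intervals with correct frequentist coverage. The frailty distribution receives a Dirichlet process prior and the log baseline hazard an undersmoothed spline prior. We assume finite follow-up, bounded covariates with a lower bound on the density of the linear predictor near its maximum, and a log baseline hazard of Hölder order above two. The frailty must lie between known positive bounds and satisfy Szegő's condition on its supporting interval. The direction of $\beta$ is then learned at the rate $n^{-1/2}$ and its length at the exact rate $\log n/(\sqrt n\log\log n)$, with a limiting variance given in closed form. This variance is a local asymptotic minimax bound. The corresponding maximum likelihood estimator attains it, and Wilks' theorem holds.

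*AMS subject classification.* Primary 62F15, 62G20; secondary 62N02, 42C05.

*Keywords and phrases.* Canonical moments, Dirichlet process, frailty, mixed proportional hazard model, singular information.

## 1 Introduction

The Cox model owes much of its popularity to a regression coefficient that can be estimated without modelling the baseline hazard. Omitted risk factors complicate matters. They multiply the hazard by an unobserved frailty, which need not follow any given parametric family. A Bayesian can put nonparametric priors on both unknown functions, and would then like to know whether the credible sets for the regression coefficient can be trusted.

Wu and Ghosal (2008) established posterior consistency for an exponential frailty model and, separately, for the Cox model without frailty. They listed the censored proportional hazard model with frailty among the cases left open. The stronger Bernstein–von Mises property is now known for each of their two models: see Kim (2006) and Castillo (2012) for the Cox model, and Franssen *et al.* (2024) for exponential frailty. Efficiency of maximum likelihood was proved by van der Vaart (1996) for exponential frailty and by Kosorok *et al.* (2004) for the Cox model with parametric frailty. All these results rest on a nonsingular efficient information.

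When both functions are unknown, the coefficient is still identifiable if the frailty has a finite mean (Elbers and Ridder, 1982), but the information is singular (Hahn, 1994). Ridder and Woutersen (2003) restore it through restrictions on the baseline hazard. Under moment conditions on the frailty, estimators with polynomial rates slower than $n^{-1/2}$ were constructed by Honoré (1990) and Ishwaran (1996) for a Weibull baseline, and by Horowitz (1999) for an unknown one. Chen and Liao (2014) treat irregular functionals in general, using a chosen sieve and conditions that make its bias negligible. We know of no published limit law in the singular model, either for a posterior distribution or for likelihood maximization over all frailty distributions in the manner of Heckman and Singer (1984).

This paper gives both limit laws, for bounded frailty and finite follow-up, under the conditions of Section 2. The explanation is as follows. The data determine about $m=\log n/(2\log\log n)$ moments of the frailty distribution, an order familiar from normal mixtures (Wu and Yang, 2020). Stretching $\beta$ can be compensated by the nuisance parameters, but exact compensation requires a logarithmic singularity at time zero. With $m$ moments this singularity can be imitated only up to an error of order $1/m$, which leaves information of order $n/m^2$. Since that information comes entirely from the boundedness constraint, one might expect the constraint or the prior to cause a bias. We show that they influence only a bounded number of moments near the $m$th, and that their effect on $\beta$ vanishes.

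Section 2 states the main results. Section 3 computes the information, Section 4 describes the Dirichlet process near the true frailty distribution, and Section 5 combines the two. A discussion follows, and the lemmas are proved in the appendix.

## 2 Limit of the Posterior

Given a covariate $X\in\mathbb R^d$ and a frailty $W$, the lifetime $Y$ has hazard $W\exp\{\eta(t)+X^T\beta\}$. The censoring time $Y^*$ is independent of $Y$ given $(X,W)$. The frailty is independent of $(X,Y^*)$ and has distribution $F$ on a known interval $[w_-,w_+]\subset(0,\infty)$. We observe $n$ independent copies of $O=(X,Z,\Delta)$, where $Z=Y\wedge Y^*$ and $\Delta=1(Y\le Y^*)$.

Put $\Lambda(t)=\int_0^te^\eta$ and $L_F(s)=\int e^{-ws}dF(w)$. The log likelihood of one observation is
$$\Delta\{\eta(Z)+X^T\beta\}+\log\big|L_F^{(\Delta)}\big(\Lambda(Z)e^{X^T\beta}\big)\big|.$$
The scale of $W$ is fixed by requiring $\int_0^1\eta=0$. A subscript $0$ marks true values. Let $V=e^{X^T\beta_0}$, $v_+=\operatorname{ess\,sup}V$, $u_1=\Lambda_0(1)$ and $\tau=u_1v_+$. The letters $c,C$ denote positive constants that may change between occurrences. We assume the following.

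**(A1)** $X$ is bounded with nonsingular covariance matrix. For some $B\ge0$, the law of $V$ dominates $c(v_+-v)^Bdv$ on an interval $(v_-,v_+)$.

**(A2)** $0<Y^*\le1$ and $P(Y^*=1\mid X)\ge c$.

**(A3)** $F_0$ is concentrated on an interval $[w_0,w_1]\subset[w_-,w_+]$, which need not be known. The density $F_0'$ of its absolutely continuous part satisfies Szegő's condition
$$\int_{w_0}^{w_1}\frac{\log F_0'(w)}{\sqrt{(w-w_0)(w_1-w)}}\,dw>-\infty .$$

**(A4)** $\eta_0$ is Hölder of order $q>2$ on $[0,1]$.

The three parameters are independent under the prior:

- $\beta$ has a positive continuous density on a compact set containing $\beta_0$ in its interior.
- $F$ follows a Dirichlet process with base measure $\alpha G$, where $\alpha>0$ and $G$ has a positive Lipschitz probability density on $[w_-,w_+]$.
- $\eta$ is uniform on $\{\eta\in\mathscr S_n:\|\eta\|_\infty\le\bar\eta\}$, where $\bar\eta>\|\eta_0\|_\infty$. Here $\mathscr S_n$ consists of the splines with integral zero, of a fixed order at least $q$, on $J=\lceil n^\nu\rceil$ equal subintervals of $[0,1]$, and $1/(2q)<\nu<1/4$.

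Let $\ell_n(\beta,F,\eta)$ be the log likelihood ratio of the sample against the truth. Let $\hat\beta_n$ be the first component of any maximizer of $\ell_n$ over the support of the prior. In this maximization $F$ ranges over all distributions on $[w_-,w_+]$.

Let the columns of $\Gamma$ be an orthonormal basis of $\beta_0^\perp$. Define local coordinates $h=h(\beta)=(h_1,h_2)\in\mathbb R\times\mathbb R^{d-1}$ by
$$\beta=\beta_0+n^{-1/2}(r_nh_1\beta_0+\Gamma h_2),\qquad r_n=\frac{\log n}{2\log\log n}.$$
Put
$$\psi(\lambda)=1-\frac{|\mathrm EV^{1/2+i\lambda}|^2}{\mathrm EV},\qquad \kappa=\exp\Big\{\frac2\pi\int_{-\infty}^\infty\frac{\log\psi(\lambda)}{1+4\lambda^2}\,d\lambda\Big\}.$$
Since $0<\psi(0)\le\psi\le1$, we have $0<\kappa\le1$. Finally let
$$\mathcal I=\operatorname{diag}(\tau\kappa\,\mathrm E_0W,\ I_\perp),$$
where $I_\perp$, defined in Section 3, is the ordinary efficient information in the directions $\Gamma$. It is positive definite, and is absent if $d=1$.

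**Theorem 2.1.** *Assume* (A1)–(A4), *use the prior above, and put $\hat h_n=h(\hat\beta_n)$. Then, under $P_0$,*

(i) *the total variation distance between the posterior distribution of $h$ and $N(\hat h_n,\mathcal I^{-1})$ tends to zero in probability;*

(ii) *$\hat h_n$ converges in distribution to $N(0,\mathcal I^{-1})$;*

(iii) *$2(\sup\ell_n-\sup_{\beta=\beta_0}\ell_n)$ converges in distribution to $\chi^2_d$, the suprema being over the support of the prior.*

In particular,
$$\frac{2\sqrt n\log\log n}{\log n}\,(\hat\beta_n-\beta_0)\rightsquigarrow N\Big(0,\frac{\beta_0\beta_0^T}{\tau\kappa\,\mathrm E_0W}\Big).$$
Neither the rate nor the constant can be improved.

**Theorem 2.2.** *Assume* (A1)–(A4). *For each $h\in\mathbb R^d$ there are parameters $(\beta_{n,h},F_{n,h},\eta_{n,h})$ with $h(\beta_{n,h})=h$, $F_{n,h}\to F_0$ weakly on $[w_-,w_+]$, and $\eta_{n,h}\to\eta_0$ in the Hölder norm of order $q$, such that the following holds. For all estimators $\tilde\beta_n$ and every bowl-shaped loss $\varrho$,*
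$$\sup_{I\subset\mathbb R^d\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \mathrm E_{n,h}\,\varrho\{h(\tilde\beta_n)-h\}\ \ge\ \int\varrho\,dN(0,\mathcal I^{-1}).$$
*Equality holds for $\hat\beta_n$ when $\varrho$ is bounded and continuous.*

**Remark 2.1.** By Theorem 2.1(i) and (ii), equal-tailed credible intervals for any nonzero linear combination of the coordinates of $\beta$ have asymptotically nominal coverage. Their construction requires no knowledge of $r_n$ or $\kappa$.

**Remark 2.2.** Condition (A1) holds if $\beta_0\ne0$ and $X$ has a density bounded away from zero on a bounded convex support. Condition (A3) covers rescaled beta laws and truncated gamma or lognormal laws, and allows additional atoms in $[w_0,w_1]$.

## 3 Information for the Regression Coefficient

We measure time by $u=\Lambda_0(t)\in[0,u_1]$ and regard functions of $t$ as functions of $u$. Let $U=\Lambda_0(Z)$, $S=UV$ and $H=-\log L_0$. Multiplying the hazard given $(X,W)$ by $1+\epsilon a(u,X)$ produces the score
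$$\mathcal Ta=\Delta a(U,X)+\frac{L_0^{(\Delta+1)}}{L_0^{(\Delta)}}(S)\,V\int_0^Ua(u,X)\,du .$$
The hazard given $X$ alone is $VH'(uV)$ in this time scale. The counting process isometry therefore gives
$$\|a\|^2:=P_0(\mathcal Ta)^2=\mathrm E\int_0^{u_1}\Big\{a+\frac{H''}{H'}(uV)V\int_0^ua\Big\}^2V|L_0'(uV)|\,P\{\Lambda_0(Y^*)\ge u\mid X\}\,du.\tag{3.1}$$
The weight is bounded above and below, and the braces contain the identity plus a Volterra operator with bounded kernel. Hence $\|a\|^2\asymp\mathrm E\int_0^{u_1}a^2du$. Distances and projections below refer to the norm (3.1).

The score for $\beta$ corresponds to $a=X$. Those for $\eta$ correspond to $a=b(u)$ with $b\in\mathscr B=\{b\in L_2:\int_0^1b\,dt=0\}$. To describe the scores for $F$, put
$$\bar w=\frac{w_0+w_1}2,\qquad z=\frac{2(w-\bar w)}{w_1-w_0},\qquad\theta=\frac{(w_1-w_0)\tau}4,\qquad x=1-\frac{2s}\tau .$$
Let $\tilde F$ be the distribution of $z$ under the probability proportional to $e^{-\theta z}dF$. Then
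$$L_F(s)=e^{-\bar ws}\frac{M_F(x)}{M_F(1)},\qquad M_F(x)=\int e^{\theta zx}d\tilde F(z).$$
Perturbing $M_0$ in a direction $f$ perturbs $L_0$ in the direction
$$\delta_f(s)=\{e^{-\bar ws}f(x)-f(1)L_0(s)\}/M_0(1).$$
As $\delta_f(0)=0$, the resulting score $(\delta_f^{(\Delta)}/L_0^{(\Delta)})(S)$ equals $\mathcal T(\mathcal Af)$, where
$$\mathcal Af=(\delta_f/L_0')'(uV).$$
Note that $\mathcal AM_0=0$.

Thus the nuisance directions lie in the closure $\mathscr N$ of the functions $g(uV)+b(u)$. This space contains $X^T\beta_0=\log(uV)-\log u$, which is why the information is singular. We define $I_\perp$ as the Gram matrix of the component of $\Gamma^TX$ orthogonal to $\mathscr N$.

Let $T_j$ be the Chebyshev polynomials, $\bar T_j=T_j-T_j(0)$, and $\mathscr P_k=\operatorname{span}(\bar T_1,\dots,\bar T_k)$.

**Theorem 3.1.** *Let $\mathscr B_k$ be closed subspaces of $\mathscr B$ that approximate the $1$-Lipschitz members of $\mathscr B$ uniformly within $o(k^{-4})$. Put $\mathscr N_k=\mathcal A\mathscr P_k+\mathscr B_k$. As $k\to\infty$, the Gram matrix of the component of $(kX^T\beta_0,\Gamma^TX)$ orthogonal to $\mathscr N_k$ converges to $\mathcal I$, which is positive definite.*

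Three lemmas are needed. The first says that the additive decomposition is stable.

**Lemma 3.1.** *If $a=h_2^T\Gamma^TX+g(uV)+b(u)$, then for some real $c_0$,*
$$|h_2|+\|g(uV)+c_0\|+\|b-c_0\|\lesssim\|a\|.$$
*If $b\in\mathscr B$, one may take $c_0=0$.*

**Lemma 3.2.** *Let $\mathscr G_k$ be the polynomials in $uV$ of degree at most $k$. For large $k$:*

(i) *$\|\mathcal Af\|\lesssim\|f'\|_\infty$ if $f(0)=0$, and $\|P\|_\infty\lesssim k^C\|\mathcal AP\|$ for $P\in\mathscr P_k$;*

(ii) *for fixed $l$ and $Q=\sum_{k<j\le k+l}y_j\bar T_j$, the distance from $\mathcal AQ$ to $\mathcal A\mathscr P_k$ is of exact order $k\max_j|y_j|$;*

(iii) *for $l=\lceil\sqrt k\rceil$, unit vectors of $\mathscr G_{k-l}$ lie within $O(e^{-cl})$ of $\mathcal A\mathscr P_k$, and unit vectors of $\mathcal A\mathscr P_k$ lie within $O(e^{-cl})$ of $\mathscr G_{k+l}$.*

The Hankel transform $\mathcal Hg(x)=\int_0^\infty J_0(2\sqrt{xy})g(y)dy$, with $J_0$ the Bessel function, is a unitary involution of $L_2(0,\infty)$. With $\mathrm{Le}_j$ the Legendre polynomials, define
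$$R_kg(x)=\frac{1(x<k^2)}{k^2}\sum_{j\ge1}(2j+1)\,g\Big(\frac{j(j+1)}{k^2}\Big)\mathrm{Le}_j\Big(1-\frac{2x}{k^2}\Big),$$
$$\mathcal D(r)=\min_b\mathrm E\int_0^\infty\{r(xV)-b(x)\}^2V\,dx .$$

**Lemma 3.3.** (i) *If $g$ is bounded, piecewise continuous and $O(1/y)$, then $R_kg\to\mathcal Hg$ in $L_2$.*

(ii) *The minimum of $\mathcal D(\mathcal Hg)$ over $g\in L_2$ with $g(y)=-1/y$ for $y>1$ is $\kappa$.*

**Proof of Theorem 3.1.** Let $\iota_k$ be the distance from $\log V$ to $\mathscr N_k$. We first show that $k^2\iota_k^2\to\tau\kappa\mathrm E_0W$. By Lemma 3.1, both summands of the projection are bounded. Since $k\pm\sqrt k\sim k$, Lemma 3.2(iii) allows us to replace $\mathcal A\mathscr P_k$ by $\mathscr G_k$.

For the upper bound, take $g$ as in Lemma 3.3(i) with $g(y)=-1/y$ for $y>1$, and put $\rho_k(s)=R_kg(k^2s/\tau)$. Because $\int_0^1\mathrm{Le}_j(1-2x)\log x\,dx=-1/\{j(j+1)\}$, we have $\rho_k(s)=\log s-P(s)$ with $\deg P\le k$. The polynomial $P$ is bounded in $L_2$, so its Lipschitz constant is $O(k^3)$. Set
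$$a_k=\rho_k(uV)-\mathrm E\{V\rho_k(uV)\}/\mathrm EV .$$
The terms in $\log u$ cancel, so $a_k-\log V$ lies within $o(1/k)$ of $\mathscr G_k+\mathscr B_k$.

In the variable $x=k^2u/\tau$, the function $a_k$ converges in $L_2$ to $r(xV)-\mathrm E\{Vr(xV)\}/\mathrm EV$, where $r=\mathcal Hg$. Consequently $\int|a_k|du=o(1/k)$ in mean square, and the Volterra term in (3.1) is negligible. The weight in (3.1) tends boundedly to $V\mathrm E_0W$ as $u\to0$. Hence $k^2\|a_k\|^2\to\tau\mathrm E_0W\,\mathcal D(r)$. Such $g$ are dense among those of Lemma 3.3(ii), and the upper bound follows.

For the lower bound, write the optimal residual as $\rho_k(uV)-b_k(u)$, where now $\rho_k-\log$ is some polynomial of degree at most $k$. By Lemma 3.1 we may suppose that both terms have norm $O(1/k)$. Under $du\,dP$, the variable $uV$ has density at least $c(\tau-s)^{B+1}$. So, for a fixed integer $l\ge B+1$, the functions
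$$\bar\rho_k(x)=(1-x/k^2)^l\rho_k(\tau x/k^2),\qquad b_k(\tau x/k^2),$$
extended by zero, are bounded in $L_2(0,\infty)$. Let $r$ and $b$ be weak limits along a subsequence.

Take a continuous $g$ with compact support in $(1,\infty)$. For large $k$, $R_kg$ is orthogonal to polynomials of degree $k+l$. Moreover $\{(1-s/\tau)^l-1\}\log s$ has a square integrable derivative, so its Legendre tail beyond degree $k$ has norm $o(1/k)$. Therefore $\int\bar\rho_kR_kg\to-\int g(y)y^{-1}dy$. By Lemma 3.3(i), $\mathcal Hr=-1/y$ on $(1,\infty)$.

Restrict (3.1) to $x\le x_0$, where the Volterra term is negligible, use weak lower semicontinuity, and let $x_0\to\infty$. This gives
$$\liminf k^2\iota_k^2\ge\tau\mathrm E_0W\,\mathcal D(r)\ge\tau\kappa\mathrm E_0W .$$

Finally, polynomials are dense, so the projections $\Pi_k$ onto $\mathscr N_k$ converge strongly to the projection $\Pi_\infty$ onto $\mathscr N$. The second diagonal block thus tends to $I_\perp$, which is positive definite by Lemma 3.1. The residual of $k\log V$ is bounded and lies in $\mathscr N\ominus\mathscr N_k$. The off-diagonal block is therefore $O(\|(\Pi_\infty-\Pi_k)\Gamma^TX\|)=o(1)$. □

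**Remark 3.1.** Taking $\mathscr B_k=\mathscr B$ and using Lemmas 3.1 and 3.2(i), we obtain, for large $k$, $P\in\mathscr P_k$ and $b\in\mathscr B$,
$$|\beta-\beta_0|+\|P\|_\infty+\|b\|\lesssim k^C\,\|(\beta-\beta_0)^TX+\mathcal AP+b\|.\tag{3.2}$$

## 4 The Dirichlet Process near the True Frailty Distribution

Let $[z_-,z_+]\supset[-1,1]$ be the range of $z$. We parametrize $\tilde F$ by its canonical moments $p=(p_1,p_2,\dots)\in[0,1]^{\mathbb N}$ on this interval (Dette and Studden, 1997). Thus $p_j$ is the relative position of the $j$th moment within the range allowed by the earlier moments. Write $p^0$ for the true sequence.

Killip and Nenciu (2004) constructed random measures with independent canonical moments, and Nakano *et al.* (2026) identified their high temperature limit as a Dirichlet process with a special base measure. We reach a general base measure by adding a potential, as is done for Toda ensembles in Guionnet and Memin (2022).

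**Lemma 4.1.** *There are densities $\pi_K$ on $(0,1)^{2K-1}$ with the following properties.*

(i) *If $p_j=0$ for $j\ge2K$ and the other coordinates have density proportional to $M_F(1)^{-\alpha}\pi_K(p)$, then the law of $F$ converges weakly to the Dirichlet process prior as $K\to\infty$.*

(ii) *If $p$ and $p'$ differ only in a coordinate $j\le K$, then*
$$\frac{\pi_K(p)}{\pi_K(p')}=\frac{\mathrm{be}_j(p_j)}{\mathrm{be}_j(p_j')}\exp\{O(|p_j-p_j'|^{1/4})\}$$
*uniformly, where $\mathrm{be}_j$ is a beta density with both parameters in $[\alpha/2,\alpha+2]$.*

For a fixed sample the likelihood is bounded and weakly continuous in $F$. The posterior of $\beta$ under the prior in (i) therefore converges in total variation, as $K\to\infty$, to its posterior under the Dirichlet process. Choose $K=K_n\ge n$ so large that the expected distance is at most $1/n$. From now on we use this approximating prior.

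Put $\gamma_j=(\theta/4)^j/j!$. Let $m$ be the least $j\ge1$ with $\sqrt n\,j^{3/4}\gamma_j\le1$, and let $\sigma=1/(m\sqrt n)$. Then
$$m\sim r_n,\qquad\gamma_m\le m^{1/4}\sigma\le\gamma_{m-1}.\tag{4.1}$$
Write
$$f=M_F-M_0=\sum_{j\ge1}y_j\bar T_j,\qquad\|f\|_*=\sup_jj^4|y_j|.$$
We have $|y_j|\le2\|f\|_\infty$, with the supremum over $[-1,1]$, and $\|\mathcal Af\|\lesssim\|f\|_*$. For a polynomial $Q$, let $|Q|$ be its largest absolute coefficient in the basis $(\bar T_j)$.

The next theorem says that the prior is locally flat in all but a bounded number of the relevant coefficients.

**Theorem 4.1.** *Fix $E>1$ and put $\varepsilon=m^En^{-1/2}$. There are constants $E'>E$ and $l\in\mathbb N$ such that the following holds for large $n$, with $N=m-l$ and $N'=m+l$. Some set $\mathscr U_n\supset\{p:\|f\|_\infty\le\varepsilon/2\}$ is parametrized bijectively by $(y_1,\dots,y_N,\omega)\in[-\varepsilon,\varepsilon]^N\times\Omega_n$, and:*

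(i) *the prior on $\mathscr U_n$ equals $\{1+o(1)\}\,dy_1\cdots dy_N\,\mu_n(d\omega)$ uniformly, for a finite measure $\mu_n$;*

(ii) *there are $Q_\omega\in\operatorname{span}(\bar T_j:N<j\le N')$ such that, with $f^*=\sum_{j\le N}y_j\bar T_j+Q_\omega$,*
$$\|f\|_*\le m^{E'}n^{-1/2},\qquad\|f-f^*\|_*\le m^{-2E'}n^{-1/2},$$
*and $Q_{\omega_0}=0$ at the value $\omega_0$ belonging to $p^0$;*

(iii) *$\mu_n(|Q_\omega|\le R\sigma)\le CR^C\mu_n(|Q_\omega|\le\sigma)$ for all $R\ge1$.*

We pass from $p$ to $y$ through the moments $\xi_k=\int T_k\,d(\tilde F-\tilde F_0)$.

**Lemma 4.2.** *The $p_j^0$ are bounded away from $0$ and $1$. The moment $\xi_k$ depends only on $p_1,\dots,p_k$. The derivative $\partial\xi_k/\partial p_k$ is proportional to $\prod_{i<k}p_i(1-p_i)$, and its value $D_k$ at $p^0$ satisfies $D_k\asymp1$. For $j\le k$ and all $p$,*
$$|\partial\xi_k/\partial p_j|\le C^{k-j+1}\exp\Big(C\sum_{i<j}|p_i-p_i^0|\Big).$$

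**Lemma 4.3.** *We have $y=A\xi$ for a symmetric matrix $A$ such that $(A_{jk}/\sqrt{\gamma_j\gamma_k})$ is a bounded positive operator on $\ell_2$ with bounded inverse.*

For any index $N$, let $A_N$ be the leading $N\times N$ block of $A$, let $\Sigma$ be its Schur complement, and put $\varphi^{(k)}=A_N^{-1}(A_{jk})_{j\le N}$. Block elimination gives
$$\Phi_N:=A_N^{-1}y_{\le N}=\xi_{\le N}+\sum_{k>N}\xi_k\varphi^{(k)},\tag{4.2}$$
$$y_k=\sum_{j\le N}\varphi_j^{(k)}y_j+\sum_{i>N}\Sigma_{ki}\xi_i,\qquad k>N.\tag{4.3}$$
The series converge absolutely because $|\xi_k|\le C^k$. For a large constant $\rho$, define $|v|_N=\max_{j\le N}\rho^{N-j}|v_j|$. Lemma 4.3 and the inequality $\gamma_{j+i}/\gamma_j\le\gamma_i$ yield
$$|\varphi_j^{(k)}|\lesssim\sqrt{\frac{\gamma_k}{\gamma_j}},\quad|\Sigma_{ki}|\lesssim\sqrt{\gamma_k\gamma_i},\quad\Sigma_{kk}\asymp\gamma_k,\quad|\Phi_N|_N\lesssim\sum_{j\le N}\frac{|y_j|}{\sqrt{\gamma_j\gamma_N}}.\tag{4.4}$$

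**Lemma 4.4.** *There are $\rho$ and $\delta>0$ such that, for large $N$ and any fixed $p_{>N}$, each $y_{\le N}$ with $|\Phi_N|_N\le\delta$ arises from exactly one $p_{\le N}$. On this set, uniformly in $p_{>N}$:*

(i) *$|p-p^0|_N\lesssim|\Phi_N|_N+N^{-1/2}$, and $\xi_{N+1}=D_{N+1}(p_{N+1}-p_{N+1}^0)+O(|p-p^0|_N)$;*

(ii) *for $k>N$, both $|\xi_k|$ and its Lipschitz constant as a function of $\Phi_N$ are at most $C^{k-N}$;*

(iii) *$p_{\le N}\mapsto y_{\le N}$ is a diffeomorphism with Jacobian determinant $\jmath_N\{1+O(|\Phi_N|_N+N^{-1/2})\}$, where $\jmath_N=D_1\cdots D_N\det A_N$.*

**Proof of Theorem 4.1.** Choose a fixed $l_1\ge2$ such that $N_1=m-l_1$ satisfies $\gamma_{N_1}\ge m\varepsilon$. We also have $\gamma_{N_1}\le m^Cn^{-1/2}$. Let
$$\mathscr U_n=\{p:|y_j|\le\varepsilon\text{ for }j\le N_1\}.$$
By (4.4), $|\Phi_{N_1}|_{N_1}\lesssim1/m$ on this set. Lemma 4.4 shows that $(y_{\le N_1},p_{>N_1})$ are coordinates ranging over a product set.

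For $l>l_1$, put $\omega=(y_{N+1},\dots,y_{N_1},p_{>N_1})$. The Jacobian and $M_F(1)$ are constant up to factors $1+o(1)$. Since $\sum_{j\le N_1}|p_j-p_j^0|^{1/4}\to0$, Lemma 4.1(ii) gives $\pi_K(p)=\{1+o(1)\}\pi_K(p^0_{\le N_1},p_{>N_1})$. This proves (i).

For $k>N_1$, (4.3) at level $N_1$ gives $|y_k|\lesssim\sqrt{\gamma_k\gamma_{N_1}}$. Hence $\|f\|_*\lesssim m^4\gamma_{N_1}$, which determines $E'$ independently of $l$. Now replace $y_{\le N}$ by zero, keeping $\omega$ fixed. This changes $\Phi_{N_1}$ by $O(\varepsilon/\sqrt{\gamma_N\gamma_{N_1}})$. By (4.3) and Lemma 4.4(ii), it changes $y_k$, $k>N_1$, by $O(\varepsilon\sqrt{\gamma_k/\gamma_N})$.

Let $Q_\omega$ be $\sum_{N<j\le N'}y_j\bar T_j$ evaluated after this replacement. Since $\gamma_{j+1}/\gamma_j\le C/m$ for $j\ge N$, a sufficiently large fixed $l$ gives (ii), and also $\varepsilon\sqrt{\gamma_{N_1}/\gamma_N}=o(\sigma)$.

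For (iii), suppose first that $1\le R\le m^{1/8}$. Consider those $p$ with $|y_j|\le\varepsilon$ for $j\le N$ and $|y_j|\le2R\sigma$ for $N<j<m$. By (4.4) and (4.1),
$$|\Phi_{m-1}|_{m-1}\lesssim R\sigma/\gamma_{m-1}\to0 .$$
We may therefore use Lemma 4.4 and (4.3) at level $m-1$. They give
$$y_m=\Sigma_{mm}D_m(p_m-p_m^0)+O\{m^{-1/2}(R\sigma+\gamma_m)\},$$
and each $y_k$ with $k>m$ is bounded by the same remainder. This remainder is $o(\sigma)$ by (4.1). Thus $\{p\in\mathscr U_n:|Q_\omega|\le R\sigma\}$ lies between the sets
$$\{|y_j|\le\varepsilon\ (j\le N),\quad|y_j|\le R'\sigma\ (N<j<m),\quad\Sigma_{mm}D_m|p_m-p_m^0|\le R'\sigma\}$$
for $R'=R/2$ and $R'=2R$.

Let $\pi^{(j)}$ be the marginal density of $p_{\le j}$ under $\pi_K$, evaluated at $p^0$. By Lemmas 4.1(ii) and 4.4(iii), the prior mass of these sets is of exact order
$$(2\varepsilon)^N(R\sigma)^{l-1}\min(1,R\sigma/\gamma_m)\,\pi^{(m)}/\jmath_{m-1}.\tag{4.5}$$
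This proves (iii) for $R\le m^{1/8}$.

The mass of all of $\mathscr U_n$ is of order $(2\varepsilon)^{N_1}\pi^{(N_1)}/\jmath_{N_1}$. Here $\pi^{(N_1)}\asymp\pi^{(m)}$ by Lemma 4.1(ii), and $\jmath_j/\jmath_{j-1}\asymp\gamma_j$ by (4.4). So this mass is at most $m^C$ times (4.5) at $R=1$, which proves (iii) for $R>m^{1/8}$. □

## 5 Normal Approximation

Take $\mathscr B_k=\mathscr S_n$ in Theorem 3.1. This is allowed for $k\to\infty$ with $k=O(\log n)$, since splines approximate Lipschitz functions at rate $1/J$. Choose $\eta_n\in\mathscr S_n$ with $\|\eta_n-\eta_0\|_\infty\lesssim J^{-q}=o(n^{-1/2})$. Define
$$\mathbb Z_n(a)=n^{-1/2}\sum_{i=1}^n\mathcal Ta(O_i)-\sqrt n\langle a,\eta_n-\eta_0\rangle,\qquad\mathcal L(a)=\mathbb Z_n(a)-\tfrac12\|a\|^2 .$$
The function $\mathcal L$ is additive over orthogonal sums. As $\mathrm E\,\mathbb Z_n(a)^2\lesssim\|a\|^2$, the norm of $\mathbb Z_n$ on a nonrandom subspace of dimension $k$ is $O_P(\sqrt k)$.

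**Lemma 5.1.** *Let $\epsilon_n=\sqrt{J/n}\,(\log n)^{C_1}$ with $C_1$ large. Let $\mathscr D_n$ be the set of parameters with $\eta\in\mathscr S_n$ for which $|\beta-\beta_0|$, $\|f\|_\infty$ and $\|\eta-\eta_n\|$ are all at most $\epsilon_n$. For large $n$ it lies in the support of the prior, and:*

(i) *its posterior probability tends to one in probability, and with probability tending to one it contains every point of the support with $\ell_n\ge-1$;*

(ii) *uniformly on $\mathscr D_n$, with $a=(\beta-\beta_0)^TX+\mathcal Af$,*
$$\ell_n=\mathcal L\{\sqrt n(a+\eta-\eta_n)\}+o_P(1);$$

(iii) *the prior probability of $|\beta-\beta_0|+\|f\|_*\le1/n$ is at least $\exp(-C\log^2n)$.*

**Proof of Theorem 2.1.** Since $\ell_n(\beta_0,F_0,\eta_n)=o_P(1)$, we may restrict the posterior and both maximizations to $\mathscr D_n$.

*Step 1: the baseline hazard.* Let a tilde denote the component orthogonal to $\mathscr S_n$. The expansion in Lemma 5.1 splits as
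$$\mathcal L(\sqrt n\,\tilde a)+\mathcal L\{\sqrt n(a-\tilde a+\eta-\eta_n)\}.$$
The integral over all $\eta\in\mathscr S_n$ of the exponential of the second term does not depend on $(\beta,F)$. Restricting to $\|\eta-\eta_n\|\le\epsilon_n$ can only decrease it. If $\|a\|\le\sqrt{J/n}$, the restriction changes it by a factor $1-o_P(1)$, because the Gaussian integrand has centre and spread of order $\sqrt{J/n}$. The same statements hold for maximization over $\eta$.

*Step 2: localization.* Lemma 4.3 gives $|y_j|\lesssim\sqrt{\gamma_j}$. Truncating $f$ at degree $\lceil\log n\rceil$ therefore changes it by at most $n^{-2}$ in $\|\cdot\|_*$. Also, since $\|\mathcal A\bar T_j\|\lesssim j^2$,
$$|\mathbb Z_n(\widetilde{\mathcal Af})|\le\|f\|_*\sum_jj^{-4}|\mathbb Z_n(\widetilde{\mathcal A\bar T_j})|=O_P(1)\|f\|_*\tag{5.1}$$
for every series $f$. It follows that, uniformly,
$$\big|\mathcal L(\sqrt n\,\tilde a)+\tfrac n2\|\tilde a\|^2\big|\le O_P(\sqrt{\log n})(1+\sqrt n\|\tilde a\|).$$
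By Step 1 and Lemma 5.1(iii), the posterior and the maximizers concentrate on $\sqrt n\|\tilde a\|\le\log^2n$. By (3.2), they concentrate on $|\beta-\beta_0|+\|f\|_\infty\le\varepsilon/2$, where $\varepsilon=m^En^{-1/2}$ and $E$ is any sufficiently large constant.

We therefore work on $\{|\beta-\beta_0|\le\varepsilon\}\times\mathscr U_n$. There $\|a\|\le\sqrt{J/n}$. Up to a common factor, the likelihood integrated or maximized over $\eta$ is $\exp\{\mathcal L(\sqrt n\,\tilde a)+o_P(1)\}$. By (5.1) and Theorem 4.1(ii), we may replace $f$ by $f^*$.

*Step 3: the first $N$ coefficients.* Let $e$ be the component of $(r_nX^T\beta_0,\Gamma^TX)$ orthogonal to $\mathscr N_N$. Let $g_\omega$ be the component of $\sqrt n\,\mathcal AQ_\omega$ orthogonal to $\mathscr N_N$. It belongs to $\mathscr W=\mathscr N_{N'}\ominus\mathscr N_N$, which has the fixed dimension $2l$. By Lemmas 3.1 and 3.2(ii),
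$$\|g_\omega\|\asymp|Q_\omega|/\sigma.\tag{5.2}$$
Apply Theorem 3.1 at $N$ and at $N'$. The Gram matrix of $e$ tends to $\mathcal I$. By Pythagoras' theorem, the projection of $e$ on $\mathscr W$ has norm $\delta_n\to0$.

Write $\sqrt n\,\tilde a=h^Te+g_\omega+a_1$ with $a_1\in\mathscr N_N\ominus\mathscr S_n$. Then
$$\mathcal L(\sqrt n\,\tilde a)=\mathcal L(h^Te)+\{\mathcal L(g_\omega)-h^T\langle e,g_\omega\rangle\}+\mathcal L(a_1).\tag{5.3}$$
The map $y_{\le N}\mapsto a_1$ is an affine bijection of $\mathbb R^N$ onto $\mathscr N_N\ominus\mathscr S_n$, and its linear part does not depend on $(h,\omega)$. If $|h|+\|g_\omega\|\le m$, its translation part has norm $O(m^2)$. By (3.2), the image of $[-\varepsilon,\varepsilon]^N$ then contains the ball $\|a_1\|\le m$, provided that $E$ exceeds a constant not depending on $l$. We choose $E$ accordingly.

The Gaussian function $e^{\mathcal L(a_1)}$ has centre and spread $O_P(\sqrt m)$. Its integral over the cube is thus a common constant times a factor $\chi_n(h,\omega)\in[0,1]$. This factor tends to one in probability, uniformly on $|h|+\|g_\omega\|\le m$.

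*Step 4: the remaining coefficients.* Rescale $\mu_n$ so that $\mu_n(|Q_\omega|\le\sigma)=1$. By Theorem 4.1(i), the localized posterior density of $h$ is proportional to
$$\exp\{\mathcal L(h^Te)+o_P(1)\}\,\Psi_n(h),\qquad\Psi_n(h)=\int e^{\mathcal L(g_\omega)-h^T\langle e,g_\omega\rangle}\chi_n(h,\omega)\,\mu_n(d\omega),$$
on a set that eventually contains every compact set. Let $\zeta_n=O_P(1)$ be the norm of $\mathbb Z_n$ on $\mathscr W$. The exponent in $\Psi_n$ is at most
$$(\zeta_n+\delta_n|h|)^2-\|g_\omega\|^2/4.\tag{5.4}$$
By (5.2) and Theorem 4.1(iii), $\mu_n(\|g_\omega\|\le R)\lesssim R^C$ for $R\ge1$. Consequently
$$\Psi_n(h)\le O_P(1)e^{2\delta_n^2|h|^2},\qquad1/\Psi_n(0)=O_P(1),$$
and $\Psi_n(h)-\Psi_n(0)\to0$ in probability, uniformly on compact sets. Dominated convergence shows that the posterior of $h$ is within $o_P(1)$ of $N(\mathcal I^{-1}\mathbb Z_n(e),\mathcal I^{-1})$ in total variation.

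For the profile likelihood, maximize instead of integrating in (5.3). The supremum over $\omega$ of the term in braces is nonnegative, as $g_{\omega_0}=0$. By (5.4) it is at most $(\zeta_n+\delta_n|h|)^2$, and only $\|g_\omega\|\le2(\zeta_n+\delta_n|h|)$ matters. It therefore varies by $o_P(1)$ over compact sets of $h$. The localized profile log likelihood ratio against $h=0$ is thus at most $\mathcal L(h^Te)+O_P(1)+2\delta_n^2|h|^2$, and equals $\mathcal L(h^Te)+o_P(1)$ on compact sets. Hence
$$\hat h_n=\mathcal I^{-1}\mathbb Z_n(e)+o_P(1),$$
and the statistic in (iii) is $\mathbb Z_n(e)^T\mathcal I^{-1}\mathbb Z_n(e)+o_P(1)$.

Finally, (3.2) gives $\|\mathcal Te\|_\infty\lesssim\sqrt J\,m^C=o(\sqrt n)$. Lindeberg's theorem yields $\mathbb Z_n(e)\rightsquigarrow N(0,\mathcal I)$, and all three assertions follow. □

**Proof of Theorem 2.2.** Let $\mathscr B_N$ now consist of the members of $\mathscr B$ that are polynomials in $u$ of degree at most $N^5$. Theorem 3.1 applies by Jackson's theorem. Let $e'$ be the corresponding residual of $(r_nX^T\beta_0,\Gamma^TX)$. For fixed $h$, write
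$$n^{-1/2}h^Te'=(\beta_{n,h}-\beta_0)^TX+\mathcal AP+b,\qquad P\in\mathscr P_N,\ b\in\mathscr B_N .$$
By (3.2), $P$ and $b$ are $O(m^Cn^{-1/2})$. Take $E>C$ in Theorem 4.1, and let $F_{n,h}$ have the coefficients of $P$ and $\omega_0$ as its coordinates. Put $\eta_{n,h}=\eta_0+b$. Then $F_{n,h}\to F_0$, and Markov's inequality for polynomials gives convergence of $\eta_{n,h}$ in the Hölder norm.

The calculation that proves Lemma 5.1(ii), applied to this single sequence, gives
$$\ell_n=n^{-1/2}\sum_ih^T\mathcal Te'(O_i)-\tfrac12h^T\mathcal Ih+o_P(1).$$
The family is locally asymptotically normal, and the bound follows from the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

By Theorem 3.1 and Pythagoras' theorem, both $e$ and $e'$ are within $o(1)$ of the residual obtained with $\mathscr B_N=\mathscr B$. Le Cam's third lemma now shows that $\hat h_n-h\rightsquigarrow N(0,\mathcal I^{-1})$ along each of these sequences, which gives equality for $\hat\beta_n$. □

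## 6 Discussion

Under our conditions, ignorance of the frailty distribution costs a factor of order $\log n/\log\log n$ in estimating the length of $\beta$. The posterior measures this loss correctly without any tuning of the frailty prior, and the limit depends on neither $\alpha$ nor $G$. The known bounds $w_\pm$ are essential to the argument, although they do not enter the limiting variance. The ratio $m/r_n$ converges slowly, so the explicit variance should not be read as a finite sample approximation.

Several cases remain outside the theorems. Unbounded frailty or unlimited follow-up changes the decay of the coefficients on which Section 4 relies. Condition (A3) excludes finitely supported frailty distributions, and (A1) excludes $\beta_0=0$ and purely discrete covariates. The spline prior depends on $n$ and undersmooths, and we have not treated adaptive priors for the baseline hazard.

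## 7 Appendix

**Proof of Lemma 3.1.** Let $X_1,X_2,X_3$ be independent copies of $X$, and put $t_i=X_i^T\beta_0$. Fix $t_0$ with $t_0+t_i\le\log u_1$ almost surely. The contributions of $g$ and $b$ cancel in a cyclic sum, so
$$\sum_{\rm cyc}\int_{t_0+t_2}^{t_0+t_3}a(e^t,X_1)\,dt=\sum_{\rm cyc}(t_3-t_2)\,h_2^T\Gamma^TX_1 .$$
The left side has second moment $O(\|a\|^2)$. The right side is a determinant with second moment $6\det\operatorname{Cov}(X^T\beta_0,h_2^T\Gamma^TX)\gtrsim|h_2|^2$. We may now assume $h_2=0$.

Take $0<v_1<v_2$ in $(v_-,v_+)$, and put $r=(v_1/v_2)^{1/4}$ and $E_j=(u_1r^{j+2},u_1r^j]$. For $u\in E_j$, the interval $[uv_1,uv_2]$ contains $u_1r^jv_1[1,r^{-2}]$. Let $-c_j$ be the average of $g$ over the latter interval. Jensen's inequality and (A1) give $\sum_j\int_{E_j}(b-c_j)^2\lesssim\|a\|^2$.

Consecutive $E_j$ overlap, so $\sum r^j(c_j-c_{j+1})^2\lesssim\|a\|^2$. Young's convolution inequality then gives $\sum r^j(c_j-c_0)^2\lesssim\|a\|^2$. Hence $\|b-c_0\|\lesssim\|a\|$, and the bound for $g$ follows. If $b\in\mathscr B$, then $|c_0|\lesssim\|b-c_0\|$. □

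**Proof of Lemma 3.2.** The upper bound in (i) is immediate. On $\{\Delta=1\}$ the variable $S$ has density at least $c(\tau-s)^{B+1}$, so
$$\int_0^\tau\delta_f'(s)^2(\tau-s)^{B+1}ds\lesssim\|\mathcal Af\|^2 .$$
Since $\delta_f(0)=0$ and the weight decreases, also $\delta_f(s)^2(\tau-s)^{B+1}\lesssim\|\mathcal Af\|^2$. If $f(0)=0$, the choice $s=\tau/2$ gives $|f(1)|\lesssim\|\mathcal Af\|$. Solving the definition of $\delta_f$ for $f$, we obtain
$$\int_{-1}^1f'(x)^2(1+x)^{B+1}dx\lesssim\|\mathcal Af\|^2.\tag{7.1}$$
Nikolskii's inequality for Jacobi weights now proves (i).

For (ii), let $P\in Q+\mathscr P_k$. For $k\le i<k+l$, the coefficient of $T_i$ in $P'$ is $2\sum jy_j$, summed over $j>i$ with $j-i$ odd. The largest of these $l$ coefficients is of exact order $k|Q|$. Choosing $P$ so that $P'$ has no other coefficients gives the upper bound.

For the lower bound, fix an integer $i_0\ge B+1$. By (7.1), the Chebyshev coefficients of $(1-x^2)^{i_0}P'$ are $O(\|\mathcal AP\|)$. Its top $l$ coefficients are obtained from those of $P'$ by a fixed invertible triangular matrix.

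For (iii), $\mathcal AP$ is a combination of $P'$, $P$ and $P(1)$ with fixed coefficient functions analytic near $[0,\tau]$. Conversely, for a polynomial $g$ we have $g(uV)=\mathcal A\{f-f(0)M_0\}$, where $f(x)=M_0(1)e^{\bar ws}L_0'(s)\int_0^sg$. In each case approximate the fixed analytic functions by polynomials of degree $l-1$, with error $O(e^{-cl})$ in $C^1$. In the second case also subtract the resulting small value at $x=0$. The powers of $k$ lost in passing between norms are absorbed by $e^{-cl}$. □

**Proof of Lemma 3.3.** Parseval's identity expresses $\int(R_kg)^2$ as a Riemann sum converging to $\int g^2$. If $g$ has bounded support, the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1) gives $R_kg\to\mathcal Hg$ pointwise. Together with convergence of the norms, this gives $L_2$ convergence. Truncation handles the general case of (i).

Let $\hat r(\lambda)=\int r(x)x^{-1/2-i\lambda}dx$. The minimizing $b$ in $\mathcal D(r)$ is $\mathrm E\{Vr(xV)\}/\mathrm EV$, so
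$$\mathcal D(r)=\frac1{2\pi}\int\psi(\lambda)|\hat r(\lambda)|^2d\lambda .$$
The transform $\mathcal H$ exchanges the unitary dilations by $v$ and $1/v$, and $\psi$ is even. Thus $\mathcal D(\mathcal Hg)=\mathcal D(g)$.

We finish with the classical Kolmogorov–Szegő argument. The constraint says that $-\hat g-(1/2+i\lambda)^{-1}$ belongs to the Hardy space $H^2$ of the upper half plane. Equivalently,
$$-\hat g=\frac{1/2-i\lambda}{1/2+i\lambda}\,\Psi,\qquad\Psi\in H^2,\quad\Psi(i/2)=1 .$$
Let $\mathcal O$ be the outer function with $|\mathcal O|^2=\psi$. Both it and its reciprocal are bounded. Then $\mathcal D(g)=(2\pi)^{-1}\int|\mathcal O\Psi|^2$. Evaluation at $i/2$ has norm one on $H^2$ with this normalization, so the minimum is $|\mathcal O(i/2)|^2$. By Poisson's formula this equals $\kappa$. □

**Proof of Lemma 4.1.** Regard $G$ as a law on $[z_-,z_+]$ with density $G'$. Put $\Upsilon(z)=\int\log|z-z'|\,dG(z')$ and $\phi=\log G'-2\alpha\Upsilon$. Boundedness of the Hilbert transform gives $\phi'\in L_2$. Draw $K$ atoms from the density proportional to
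$$\prod_{i<j}|z_i-z_j|^{2\alpha/K}\exp\sum_i\phi(z_i),$$
and give them Dirichlet$(\alpha/K,\dots,\alpha/K)$ weights independent of their locations. Let $\pi_K$ be the density of the canonical moments.

For $\phi=0$, Killip and Nenciu (2004, Theorem 2 and Proposition 5.3) show that these are independent. With $\alpha_i=\alpha(1-i/K)$,
$$p_{2i-1}\sim\mathrm{Beta}(\alpha_i+1,\alpha_i+1),\qquad p_{2i}\sim\mathrm{Beta}(\alpha_i,\alpha_{i+1}+2).$$
For our $\phi$, this density is multiplied by $\exp\operatorname{tr}\phi(\mathsf J)$ and normalized, where $\mathsf J$ is the Jacobi matrix whose eigenvalues are the atoms.

Changing $p_j$ by $t$ changes a bounded number of entries of $\mathsf J$, each by $O(|t|^{1/2})$. The difference of the eigenvalue counting functions is then $O(1)$ by interlacing, and is $O(|t|^{1/2})$ in $L_1$ by Lidskii's inequality. Integrating it against $\phi'$ proves (ii).

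We next show that the empirical measure $G_K$ of the atoms converges to $G$. Let $\bar\Upsilon=\int\Upsilon dG$. The density of the atoms relative to $G^K$ is proportional to the exponential of
$$\frac\alpha K\sum_{i\ne j}\log|z_i-z_j|-2\alpha\sum_i\Upsilon(z_i)+\alpha K\bar\Upsilon.\tag{7.2}$$
This has mean $-\alpha\bar\Upsilon$ under $G^K$, so the normalizing integral is bounded below. The kernel $k_\epsilon(z)=\frac12\log(z^2+\epsilon^2)$ dominates $\log|z|$ and is conditionally negative definite. Hence $\iint k_\epsilon(z-z')\,d(G_K-G)^{\otimes2}\le0$. Since $k_\epsilon*G\to\Upsilon$ uniformly, (7.2) is at most $o(K)$, uniformly in the atoms. Hoeffding's inequality under $G^K$ now gives $G_K\to G$ in probability.

Given the atoms, the random measure is a Dirichlet process with base $\alpha G_K$. Its law therefore converges to the Dirichlet process with base $\alpha G$.

It remains to account for the passage from $F$ to $\tilde F$. If $\Xi$ is a gamma process with base $\alpha G$, the law of $e^{-\theta z}\Xi$ has density proportional to $\exp\{-\int(e^{\theta z}-1)d\Xi\}$ relative to that of $\Xi$. Integrating out the total mass leaves the factor $M_F(1)^{-\alpha}$. This factor is continuous and bounded above and below, which proves (i). □

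**Proof of Lemma 4.2.** Let $\bar z=z_+-z_-$ and $\zeta_j=(1-p_{j-1})p_j$, with $p_0=0$. We use the standard formulas for canonical moments in Dette and Studden (1997). The $k$th moment depends only on $p_{\le k}$, and
$$\partial\xi_k/\partial p_k=2^{k-1}\bar z^k\prod_{i<k}p_i(1-p_i).$$
The $k$th monic orthogonal polynomial has squared norm $\bar z^{2k}\zeta_1\cdots\zeta_{2k}$.

Szegő's theorem states that, for a measure on $[-1,1]$ satisfying his condition, $4^k$ times this squared norm has a positive finite limit (Simon, 2011). Applied to $\tilde F_0$, it shows that $\zeta^0_{2k-1}\zeta^0_{2k}$ is bounded below. Hence so are all $p_j^0$ and $1-p_j^0$, and $D_k\asymp1$.

For complex $v$ on a small fixed circle $|v|=v_0$, put $t=2\bar zv/(1-2z_-v+v^2)$. Define Stieltjes continued fractions by $g_j=1/(1-t\zeta_jg_{j+1})$. They satisfy $|g_j-1|\le1/4$, and
$$g_1=\int\frac{d\tilde F(z)}{1-t(z-z_-)/\bar z},\qquad\frac1{1-t(z-z_-)/\bar z}=\frac{1-2z_-v+v^2}{1-v^2}\Big\{1+2\sum_{i\ge1}v^iT_i(z)\Big\}.\tag{7.3}$$
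The chain rule gives $|\partial g_1/\partial p_j|\lesssim|\varpi_j|$, where $\varpi_j=\prod_{i<j}t\zeta_ig_i^2$. If $P_k$ is the $k$th orthonormal polynomial of $\tilde F$, the product formula for the resolvent of its Jacobi matrix reads
$$\Big\{\int\frac{P_k(z)\,d\tilde F(z)}{1-t(z-z_-)/\bar z}\Big\}^2=\varpi_{2k+1}\,g_{2k+1}^2 .$$
Only terms with $i\ge k$ in (7.3) contribute to this integral. For $\tilde F_0$ we have $|\int P_kT_i\,d\tilde F_0|\le1$, and hence $|\varpi_j(p^0)|\lesssim v_0^j$.

The recursion is a contraction, so $|g_i-g_i^0|\lesssim\sum_{i'\ge i}2^{i-i'}|\zeta_{i'}-\zeta_{i'}^0|$. As the $\zeta_i^0$ are bounded below,
$$|\varpi_j(p)|\lesssim v_0^j\exp\Big(C\sum_{i<j}|p_i-p_i^0|\Big).$$
Cauchy's estimate for the coefficient of $v^k$ in (7.3) completes the proof. □

**Proof of Lemma 4.3.** For $i\ge1$, $z^i=\sum_{j=i-2l\ge1}2^{1-i}\binom il\bar T_j(z)$. Substitution in the exponential series gives
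$$e^{\theta zx}=1+\sum_{j,k\ge1}A_{jk}\bar T_j(x)\bar T_k(z),$$
and hence $y=A\xi$. The normalized matrix is $\mathsf B\mathsf B^T$, where the nonzero entries of $\mathsf B$ are
$$\mathsf B_{j,j+2l}=\frac{2(\theta/4)^l}{l!}\,\frac{\sqrt{j!(j+2l)!}}{(j+l)!}\le\frac{2(\theta/2)^l}{l!}.$$
The expansion of $\bar T_i$ in monomials gives the entries of the inverse:
$$|\mathsf B^{-1}_{j,j+2l}|=\frac{(\theta/4)^l}{l!}\,\frac{j+2l}{2(j+l)}\,\frac{(j+l)!}{\sqrt{j!(j+2l)!}}\le\frac{(\theta/4)^l}{l!}.$$
Both bounds are summable in $l$, so both matrices are bounded on $\ell_2$. □

**Proof of Lemma 4.4.** Let $p$ be arbitrary, and let $j$ attain the maximum in $|p-p^0|_N$. Then $|p_i-p_i^0|\le\rho^{i-j}|p_j-p_j^0|$ for $i<j$. Starting from $p^0$, move coordinate $j$ first and the earlier coordinates afterwards. The first move changes $\xi_j$ by $D_j(p_j-p_j^0)$. By Lemma 4.2, the others change it by at most $C\rho^{-1}|p_j-p_j^0|$. For large $\rho$, therefore, $|p-p^0|_N\lesssim|\xi|_N$.

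Let $N_2$ be the even member of $\{N-1,N\}$. For $k>N$ we have $|T_k|\le C^{k-N}(2+T_{N_2})$ on $[z_-,z_+]$. Thus $|\xi_k|\le C^{k-N}(1+|\xi|_N)$. By (4.4), $|\varphi^{(k)}|_N\lesssim(C/N)^{(k-N)/2}$. Equation (4.2) then gives, for large $N$,
$$|p-p^0|_N\lesssim|\xi|_N\lesssim|\Phi_N|_N+N^{-1/2}.$$
This proves the first part of (i) and the bound on $|\xi_k|$. The second part of (i) follows by moving $p_{N+1}$ first. It also follows that all solutions lie in a box $|p-p^0|_N\le\delta_1$, where $\delta_1$ can be made as small as we wish by decreasing $\delta$ and increasing $N$.

On this box, use the operator norm of $|\cdot|_N$. The derivative of $\xi_{\le N}$ is triangular, with diagonal $D_k\{1+O(\delta_1)\}$ and off-diagonal part of norm $O(1/\rho)$. For $k>N$, $\xi_k$ has Lipschitz constant at most $C^{k-N}$. So the sum in (4.2) has size $O(N^{-1/2})$, and its derivative is a sum of rank one operators with total norm $O(N^{-1/2})$.

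Consequently $\operatorname{diag}(D_k)^{-1}\Phi_N$ differs from $p-p^0$ by a map that has Lipschitz constant at most $1/2$ and is $O(N^{-1/2})$ at the centre. For $\delta$ small relative to $\delta_1$, the contraction principle gives existence, uniqueness and a smooth Lipschitz inverse. This completes (ii).

The rank one terms change the determinant by a factor $1+O(N^{-1/2})$. The triangular determinant is proportional to $\prod_{i<N}\{p_i(1-p_i)\}^{N-i}$. Its logarithm differs from the value at $p^0$ by $O(\sum_i(N-i)|p_i-p_i^0|)=O(|p-p^0|_N)$. This proves (iii). □

**Proof of Lemma 5.1.** On $\mathscr D_n$ we have $\|\eta-\eta_0\|_\infty\lesssim\sqrt J\epsilon_n\to0$, so $\mathscr D_n$ lies in the support.

For (iii), require $|p_j-p_j^0|\le n^{-C}$ for $j\le\log n$, with $C$ large. By Lemma 4.1(ii) this has prior probability at least $\exp(-C'\log^2n)$. Lemma 4.2 gives $|\xi_k|\le n^{-2}$ for $k\le\log n$, and Lemma 4.3 then gives $\|f\|_*\lesssim n^{-2}$.

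Let $\ell$ be the log likelihood ratio of one observation. It is uniformly bounded over the support, so $-P_0\ell\asymp P_0\ell^2$. Put $b=\eta-\eta_0$ and
$$\epsilon=|\beta-\beta_0|+\|f\|_\infty+\|b\|.$$
We claim that $P_0\ell^2\to0$ forces $\epsilon\to0$. Pass to a subsequence along which the coefficients, frailty distributions and cumulative hazards converge, with limits $\beta,F,\Lambda$. By (A2), almost surely,
$$L_F\{\Lambda(t)e^{X^T\beta}\}=L_0\{\Lambda_0(t)V\},\qquad0\le t\le1 .$$
Letting $t\to0$ shows that $X^T(\beta-\beta_0)$ is constant, so $\beta=\beta_0$. At $t=1$, (A1) and analyticity give $L_F(cs)=L_0(s)$ for some $c>0$, and then $\Lambda=c\Lambda_0$. Convergence of the densities implies that the log baseline hazards converge in $L_2$ to $\eta_0+\log c$. Their normalization forces $c=1$, which proves the claim.

Since $|y_j|\lesssim\min(\epsilon,\sqrt{\gamma_j})$, the function $f$ and its first three derivatives are $O\{\epsilon\log^C(1/\epsilon)\}$ on $[-1-C\epsilon,1]$. Also,
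$$\Lambda(Z)e^{X^T\beta}-S=V\int_0^U\{(\beta-\beta_0)^TX+b\}\,du+O(\epsilon^2).$$
Taylor's formula therefore gives, uniformly in the observation,
$$\ell=\mathcal T(a+b)+O\{\epsilon^2\log^C(1/\epsilon)\}.\tag{7.4}$$
Truncate $f$ at degree $\lceil\log(1/\epsilon)\rceil$, with error $O(\epsilon^2)$ in $\|\cdot\|_*$, and apply (3.2). For small $\epsilon$ we obtain
$$(P_0\ell^2)^{1/2}\gtrsim\epsilon/\log^C(1/\epsilon).\tag{7.5}$$

Discretize $\beta$, the spline coefficients and the first $\lceil\log n\rceil$ moments of $F$. This gives an $n^{-2}$-net in the supremum norm, for both $\ell$ and $\mathcal T(a+b)$, with logarithmic cardinality $O(J\log n)$. By Bernstein's inequality, with probability tending to one,
$$-CnP_0\ell^2-CJ\log n\le\ell_n\le-cnP_0\ell^2+CJ\log n$$
throughout the support. By (iii), (7.4) and a volume comparison around $\eta_n$, the set $P_0\ell^2\le1/n$ has prior mass at least $e^{-CJ\log n}$. The posterior, and all points with $\ell_n\ge-1$, thus concentrate on $P_0\ell^2\le CJ\log n/n$. The claim and (7.5) give (i).

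On $\mathscr D_n$, apply Hoeffding's inequality over such a net to the remainder in (7.4). Its centred sum is uniformly $O_P(\sqrt{nJ}\,\epsilon_n^2\log^Cn)$. Moreover $\|\ell\|_\infty\lesssim\sqrt J\epsilon_n$ there, so the identity $P_0e^\ell=1$ gives
$$nP_0\ell=-\tfrac n2\|a+b\|^2+O(n\sqrt J\,\epsilon_n^3\log^Cn).$$
Both errors vanish because $\nu<1/4$. Writing $b=(\eta-\eta_n)+(\eta_n-\eta_0)$ gives (ii). □
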